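# Noise Accumulation in Nesterov's Method: Uniform Bounds, Stationary Distributions and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without strong convexity, the standard guarantee for Nesterov's method with a constant stepsize and noisy gradients has an error term that grows linearly with the iteration count $k$. We study when this accumulation actually occurs on a fixed problem. For convex composite objectives we prove a dimension-free last-iterate bound that keeps the accelerated $1/k^2$ term and whose noise term does not depend on $k$. It applies whenever the slope of the objective at infinity exceeds a constant multiple of the noise level. For i.i.d. noise with a smooth positive density, the iterates then converge in distribution. In unconstrained problems we find a phase transition governed by the range of the gradient. If this range is a ball with center $c$ and radius $r$, and the Hessian decays like $1/|x|$, the critical noise variance is exactly $2(r^2-|c|^2)$ for every admissible stepsize. Above it the error grows linearly, at a rate that we compute. Below it the iterates have a limit law. For isotropic noise, including Gaussian noise, this law has a power tail with an explicit exponent, which determines the Wasserstein distances in which convergence holds.

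## 1 Introduction

Nesterov's accelerated gradient (AG) method [Nes83] and its proximal version FISTA [BT09] are standard tools for convex problems in machine learning. With exact gradients their suboptimality is $O(1/k^2)$, and they need no parameter other than the smoothness constant. In applications the gradient is often replaced by an estimate satisfying

$$\textbf{(H1)}\ \ \mathbb E[\hat\nabla f(x)\mid x]=\nabla f(x),\qquad \textbf{(H2)}\ \ \mathbb E[|\hat\nabla f(x)-\nabla f(x)|^2\mid x]\le\sigma^2 .$$

With a constant stepsize $\alpha$, the known bound on the expected suboptimality becomes

$$O\Big(\frac{|x_0-x_*|^2}{\alpha k^2}+\alpha\sigma^2k\Big).\tag{1}$$

The second term is usually read as saying that acceleration accumulates noise. This view is supported by experiments and by analyses of quadratics [Har14, FB15], and by a worst-case lower bound for inexact oracles [DGN14]. Convergence results for inexact FISTA accordingly ask the errors to decay at a prescribed speed [SLB11, AFM17, Sal25]. For variants of AG whose auxiliary sequences stay in a bounded feasible set, the noise term can be replaced by $\sigma$ times the diameter [dA08, CDO18]. Cohen, Diakonikolas and Orecchia [CDO18] contrast this with the unconstrained case, where their bound grows as in (1). Gupta, Siegel and Wojtowytsch [GSW24] prove acceleration when the noise is smaller than the gradient at every point, which forces it to vanish at the optimum.

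Under persistent noise it is natural to study the law of the iterates. Dieuleveut, Durmus and Bach [DDB20] did so for stochastic gradient descent. Can, Gürbüzbalaban and Zhu [CGZ19] asked whether momentum methods have stationary distributions, and how much noise they tolerate. They treat strongly convex objectives and a constant momentum $\beta<1$; see [Wu26, Sha26] for recent work on such chains. For weakly convex objectives they regularize the problem, assume a bounded domain, and reach accuracy $\epsilon$ in $O(\epsilon^{-1/2}\log(1/\epsilon))$ steps if $\sigma=O(\epsilon^{3/2})$. We address both questions for the original method, whose momentum tends to one, without regularization or a bounded domain.

**Contributions:** First, we replace $\alpha\sigma^2k$ in (1) by a term that does not depend on $k$ (Theorem 1). The diameter in [dA08, CDO18] is replaced by the distance at which the slope of the objective overtakes the noise, measured by its sixth moment. The constants are absolute. If the set of minimizers is bounded, noise of size $O(\epsilon)$ therefore allows accuracy $\epsilon$ to be reached in $O(\epsilon^{-1/2})$ steps and kept forever. Noise that tends to zero arbitrarily slowly still gives convergence.

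Second, for smooth convex objectives with a bounded set of minimizers, we give a criterion for convergence in distribution and a criterion for linear growth of the error (Theorem 3). Both compare $\sigma^2$ with the range of the gradient. For logistic regression with Gaussian features and noisy labels, they give a critical batch size proportional to the dimension.

Third, for objectives whose Hessian decays at infinity, we find the sharp constant in both criteria (Theorem 5). When the range of the gradient is a ball, this gives the exact threshold and growth rate, and for isotropic noise the exact tail exponent of the limit law (Theorem 6).

The proofs use the curvature-dependent damping in AG identified in [SDJS22], which also underlies the linear convergence results of [LSY24]. The probabilistic arguments follow the tradition of [Lam63, MT94, PR99]. Hairer [Hai09] found a related transition, with heavy tails below it, for a pair of noisy oscillators. The main additional difficulty here is that the discretization error in the energy is as large as the damping. We show that the noise averages this error out.

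## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B(c,r)$ for a closed ball and $\mathcal W_p$ for the $p$-Wasserstein distance. Expectation given $\mathcal F_k$, the history up to step $k$, is $\mathbb E_k$. The $L^m$ norm of a random variable is $\|\cdot\|_m$. Constants $C$ may change from line to line.

### 2.2 The stochastic AG method

Let $F=f+h$ on $\mathbb R^d$, where $f$ is convex with an $L$-Lipschitz gradient and $h$ is proper, closed and convex. Let $x_*$ be a minimizer and $F_*=F(x_*)$. Fix $0<\alpha\le1/L$ and a deterministic $x_{-1}=x_0\in\operatorname{dom}h$. The iteration is

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{\alpha h}\big(y_k-\alpha[\nabla f(y_k)+\varepsilon_{k+1}]\big),\tag{2}$$

with $\beta_0=0$ and $\beta_k=\frac{k-1}{k+2}$ for $k\ge1$. For $h=0$ this is the accelerated stochastic gradient (ASG) method. For the indicator of a convex set it is the projected method (ASPG).

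Let $\nu_k$ be the law of $\xi_k=(x_k,x_{k-1})$. Let $\mathcal P$ be the Markov kernel of (2) with $\beta_k\equiv1$. We use two noise models.

**Assumption A.** The noise is adapted, $\mathbb E_k\varepsilon_{k+1}=0$ and $\mathbb E_k|\varepsilon_{k+1}|^2\le\sigma^2$. For each $m$, the moments $\mathbb E_k|\varepsilon_{k+1}|^m$ are bounded by a constant.

**Assumption B.** The noise is i.i.d. and centered, has all moments, and $\sigma^2=\mathbb E|\varepsilon_1|^2$. It has a positive $C^1$ density $\varrho$ with $\int|\nabla\varrho|^2/\varrho<\infty$.

Every nondegenerate centered Gaussian satisfies Assumption B.

## 3 Special case: quadratics

Let $f(x)=\lambda x^2/2$ on $\mathbb R$ and $u=\alpha\lambda\le1$. With i.i.d. noise and constant momentum $\beta$, the stochastic heavy ball method and ASG are autoregressions of order two. Their stationary suboptimalities are, respectively,

$$\frac{\alpha\sigma^2(1+\beta)}{2(1-\beta)(2+2\beta-u)}\qquad\text{and}\qquad\frac{\alpha\sigma^2\,(1+\beta(1-u))}{2(1-\beta+\beta u)\,(1+(1+2\beta)(1-u))}.$$

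The first, computed in [CGZ19], blows up as $\beta\to1$. The second tends to

$$\frac{\sigma^2}{2\lambda}\cdot\frac{2-u}{4-3u}\in\Big[\frac{\sigma^2}{4\lambda},\frac{\sigma^2}{2\lambda}\Big].\tag{3}$$

Thus ASG has a stationary law at $\beta=1$. For small $u$, its mean squared gradient is close to $\sigma^2/2$, whatever the curvature. This suggests that the error grows until the mean squared gradient reaches $\sigma^2/2$, and grows forever if the gradient cannot become that large. The next two sections make this precise.

## 4 Convex composite optimization

**Theorem 1.** There are absolute constants $C_0,C$ with the following property. Suppose $\mathbb E_k\varepsilon_{k+1}=0$ and $\mathbb E_k|\varepsilon_{k+1}|^6\le\bar\sigma^6$ for all $k$, where $\bar\sigma>0$. Put

$$D_{\bar\sigma}=\sup\big\{|x-x_*|:\ F(x)-F_*\le C_0\bar\sigma\,|x-x_*|\big\}.$$

Then for every $k\ge1$,

$$\mathbb E F(x_k)-F_*\le C\Big(\frac{|x_0-x_*|^2}{\alpha k^2}+\bar\sigma D_{\bar\sigma}+\alpha\bar\sigma^2\Big).$$

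The radius $D_{\bar\sigma}$ is at most the diameter of $\operatorname{dom}h$. It is finite for every $\bar\sigma$ if $F$ grows superlinearly, and for all small $\bar\sigma$ if the set of minimizers is bounded. Gaussian noise has $\bar\sigma\le15^{1/6}\sigma$ in every dimension. For the quadratic of Section 3, $\bar\sigma D_{\bar\sigma}=2C_0\bar\sigma^2/\lambda$, which matches (3) up to a constant.

**Corollary 2.**

(a) Suppose the set of minimizers is bounded, $\mathbb E_k\varepsilon_{k+1}=0$, and $\mathbb E_k|\varepsilon_{k+1}|^6$ is bounded by a deterministic sequence tending to zero. Then $\mathbb EF(x_k)\to F_*$.

(b) Suppose Assumption B holds and $D_{\bar\sigma}<\infty$. Then $\mathcal P$ has a unique invariant law $\pi$, and $\nu_k\to\pi$ in total variation and in $\mathcal W_p$ for $1\le p<2$. For ASPG on a compact convex set, this holds at every noise level and for every $p\ge1$.

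## 5 The noise threshold in unconstrained optimization

In this section $h=0$ and the set of minimizers of $f$ is bounded. Let $\mathcal G$ be the closure of $\nabla f(\mathbb R^d)$. It is also the closure of the domain of the conjugate $f^*$, so it is convex and contains $0$ in its interior. Define

$$\Gamma_-=\sup\{r^2-|c|^2:\mathbb B(c,r)\subset\mathcal G\},\qquad\Gamma_+=\inf\{r^2-|c|^2:\mathcal G\subset\mathbb B(c,r)\}.$$

For a ball containing the origin, $r^2-|c|^2$ is the product of the lengths of the two parts of any chord through the origin. Hence $0<\Gamma_-\le\Gamma_+\le\infty$, and $\Gamma_-=\Gamma_+$ if $\mathcal G$ is a ball. In dimension one, both equal $|f'(-\infty)|\,f'(+\infty)$.

We measure accumulation by

$$A_K=\frac2{K^2}\sum_{k=1}^K\big(\mathbb Ef(x_k)-f_*\big),$$

which tends to $a$ if the expected suboptimality is asymptotic to $ak$.

### 5.1 General smooth convex objectives

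**Theorem 3.** Let Assumption A hold.

(a) If $p>0$ and $(1+4\alpha L+8p)\sigma^2<\Gamma_-$, then $\sup_k\mathbb E(f(x_k)-f_*)^p<\infty$. Under Assumption B, $\nu_k$ converges to the unique invariant law $\pi$ of $\mathcal P$ in total variation, and in $\mathcal W_p$ if $p\ge1$. Moreover,

$$\tfrac13\sigma^2\le\int|\nabla f(2x-x')|^2\,\pi(dx,dx')\le(1+4\alpha L)\sigma^2.\tag{4}$$

(b) If $\mathbb E_k|\varepsilon_{k+1}|^2\ge\underline\sigma^2>3\Gamma_+$ for all $k$, then $\liminf_KA_K\ge\frac\alpha9(\underline\sigma^2-3\Gamma_+)$, and $(\nu_k)$ is not tight.

In particular, a smaller stepsize neither removes the noise floor nor prevents divergence.

**Corollary 4.** Let $f(x)=\mathbb E\log(1+e^{-\ell\langle a,x\rangle})$, where $a\sim\mathcal N(0,I_d)$, $\ell\in\{\pm1\}$, and $\mathbb P(\ell=1\mid a)\in[\eta,1-\eta]$ with $\eta>0$. Estimate each gradient from $m$ fresh samples. For every $\alpha\le4$, the expected suboptimality stays bounded if $m\ge21d/\eta^2$, whereas $\liminf A_K>0$ if $m<(\eta d-2)/6$.

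### 5.2 The sharp threshold

Call $f$ *regular* if it is Lipschitz, is $C^2$ outside a bounded set, and satisfies $\nabla^2f(x)=O(1/|x|)$. Examples are the Huber function of $|x|$ and finite averages of the functions $\sqrt{1+|x-z_i|^2}$. In these examples $\mathcal G$ is a ball.

**Theorem 5.** Let $f$ be regular and let Assumption B hold.

(a) If $\sigma^2<2\Gamma_-$, then $\nu_k$ converges in total variation to the unique invariant law $\pi$ of $\mathcal P$.

(b) If $\sigma^2>2\Gamma_+$, then $(\nu_k)$ is not tight, and

$$\frac\alpha9(\sigma^2-2\Gamma_+)\le\liminf_KA_K\le\limsup_KA_K\le\frac\alpha9(\sigma^2-2\Gamma_-).$$

**Theorem 6.** In the setting of Theorem 5(a), suppose the noise has covariance $(\sigma^2/d)I_d$. Put

$$p_\pm=\frac{3d}2\Big(\frac{2\Gamma_\pm}{\sigma^2}-1\Big).$$

If $0<p<p_-$ and $p'>p_+$, then for all large $t$,

$$t^{-p'}\le\pi(|x-x_*|\ge t)\le t^{-p}.$$

For $p\ge1$, we have $\mathcal W_p(\nu_k,\pi)\to0$ if $p<p_-$, while $\mathcal W_p(\nu_k,\pi)=\infty$ for every $k$ if $p>p_+$.

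For example, take $f(x)=\sqrt{1+|x|^2}$ with isotropic Gaussian noise. If $\sigma^2<2$, the limit law has tail exponent $\frac{3d}2(2/\sigma^2-1)$. If $\sigma^2>2$, then $A_K\to\alpha(\sigma^2-2)/9$.

**Remark.** When $\mathcal G$ is not a ball, $\sigma$ alone need not decide stability. Take $f(x)=\sum_iG_i\sqrt{1+x_i^2}$ with independent Gaussian noise coordinates. Theorem 5, applied to each coordinate, gives the thresholds $\sigma_i^2=2G_i^2$. Depending on the shape of the covariance, the critical total variance takes every value between $2\Gamma_-=2\min_iG_i^2$ and $2\Gamma_+=2\sum_iG_i^2$.

## 6 Conclusion

On a fixed problem, Nesterov's method does not accumulate noise if the gradient can become sufficiently large compared with the noise. It keeps its accelerated rate down to a noise floor and, for smooth i.i.d. noise, converges in distribution. If the gradient cannot become that large, the error grows linearly for every stepsize. We have not treated the critical variance itself, given a rate for the convergence in distribution, or proved the constant $2$ for objectives that are not regular.

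## A Auxiliary Results

We use the Burkholder inequality in the following form. If a martingale starts at zero and $m\ge2$, then $\|\max_i|M_i|\|_m\le C_m(\sum_i\|M_{i+1}-M_i\|_m^2)^{1/2}$.

The first lemma turns a drift over blocks of variable length into a tail bound at every fixed time.

**Lemma 7.** Let $V_j\ge1$ be adapted. Fix $q>1$, $\delta\in(0,1]$, $A\ge1$, $V_*\ge1$, events $\mathcal B_j\in\mathcal F_j$, and an integer-valued function with $1\le N(v)\le Av$ for $v\ge V_*$. Suppose that for all $j\ge k_0$:

(a) $\mathbb E_jV_{j+i}^q\le A(V_j+i)^q$ for all $i\ge0$;

(b) on $\{V_j\ge V_*\}\setminus\mathcal B_j$, we have $\mathbb E_jV_{j+N}^q\le V_j^q-\delta NV_j^{q-1}$, where $N=N(V_j)$.

Then for $k\ge k_0$ and $t\ge V_*$, with $C=C(q,\delta,A)$,

$$\mathbb P(V_k\ge t)\le C\,\mathbb E\min\Big\{1,\frac{V_{k_0}}{t+k-k_0}\Big\}^q+C\Big(\frac{V_*}t\Big)^{q-1}+\sum_{j\ge k_0}\mathbb P(\mathcal B_j).$$

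*Proof.* Set $\tau_0=k_0$. Let $\tau_{i+1}-\tau_i$ equal $N(V_{\tau_i})$ if $V_{\tau_i}\ge V_*$, and $\lceil V_*\rceil$ otherwise. Let $I$ be the first $i$ such that $\tau_{i+1}>k$ or $\mathcal B_{\tau_i}$ occurs. This is a stopping time for $(\mathcal F_{\tau_i})$. Put

$$b_j=t+\delta(k-j)/q,\qquad U_i=\min\{1,V_{\tau_i}/b_{\tau_i}\}^q.$$

Consider a block $i<I$, and abbreviate $V=V_{\tau_i}$ and $b=b_{\tau_i}$. If $V\ge b$, then $U_{i+1}\le1=U_i$. If $V_*\le V<b$, then (b) and Bernoulli's inequality give

$$\mathbb E_{\tau_i}V_{\tau_{i+1}}^q\le V^q(1-\delta N/b)\le V^q(b_{\tau_{i+1}}/b)^q,$$

so $\mathbb E_{\tau_i}U_{i+1}\le U_i$. If $V<V_*$, then (a) gives $\mathbb E_{\tau_i}U_{i+1}\le A(3V_*/b_{\tau_{i+1}})^q$. Blocks of this last kind end at least $V_*$ steps apart, so these bounds sum to at most $C(V_*/t)^{q-1}$. Hence

$$\mathbb EU_I\le\mathbb EU_0+C(V_*/t)^{q-1}.$$

Unless some $\mathcal B_j$ occurs, $\tau_I\le k<\tau_{I+1}$. On this event apply (a) and Markov's inequality from time $\tau_I$. If $V_{\tau_I}<V_*$, the conditional probability of $V_k\ge t$ is at most $C(V_*/t)^q$. Otherwise it is at most $C\min\{1,V_{\tau_I}/t\}^q\le CU_I$, because $b_{\tau_I}\le t+AV_{\tau_I}$. ∎

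**Lemma 8.** Under Assumption B, if $(\nu_k)$ is tight, then $\mathcal P$ has a unique invariant law $\pi$. Both $\nu_k$ and $\mathcal P^k(\xi,\cdot)$, for every $\xi$, converge to $\pi$ in total variation.

*Proof.* Given $\xi_k$, the two arguments of the proximal map in the next two steps have a positive joint density. This density depends continuously on $(\xi_k,\beta_k,\beta_{k+1})$, and $\xi_{k+2}$ is a fixed function of the two arguments. So the two-step transition laws are mutually equivalent. By Scheffé's lemma they are continuous in total variation in $(\xi_k,\beta_k,\beta_{k+1})$.

Put $Q=\mathcal P^2$. Tightness and $\beta_k\to1$ give $\|\nu_{k+2}-\nu_kQ\|_{TV}\to0$. Hence any weak limit point $\pi$ of the Cesàro averages of $(\nu_k)$ is $Q$-invariant.

Doob's theorem [KS15] states that if the measures $Q(\xi,\cdot)$ are mutually equivalent and $Q$ has an invariant probability $\pi$, then $\pi$ is unique and $\|Q^n(\xi,\cdot)-\pi\|_{TV}\to0$ for every $\xi$. Uniqueness gives $\pi\mathcal P=\pi$. By Dini's theorem the convergence is uniform on compact sets. Therefore

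$$\limsup_k\|\nu_{k+2n}-\pi\|_{TV}\le\sup_k\|\nu_kQ^n-\pi\|_{TV}\to0\qquad(n\to\infty).\qquad∎$$

## B Proofs of Results in Section 4

**Normalization.** In this appendix and the next, we replace $(f,h,\varepsilon)$ by $(\alpha f,\alpha h,\alpha\varepsilon)$. Then $\alpha=1$, and $L\le1$ stands for the original $\alpha L$. We also take $x_*=0$ and $F_*=0$. Moving an affine function from $f$ to $h$ does not change (2), so we assume $f(0)=0$ and $\nabla f(0)=0$. Then $0\le f\le F$ and $|\nabla f|^2\le2f$.

Put $v_k=x_k-x_{k-1}$ and

$$\mathcal E_k=F(x_k)+\tfrac12|v_k|^2,\qquad W_k=\langle v_k-\nabla f(x_k),x_k\rangle+f(x_k).$$

Since $0\le\langle\nabla f(x),x\rangle-f(x)\le|\nabla f(x)||x|$, we have $|W_k|\le2\sqrt{\mathcal E_k}\,|x_k|$.

**Lemma 9.** There are $\Delta_k\ge0$ such that

$$\mathcal E_{k+1}+\Delta_k\le\mathcal E_k-\langle\varepsilon_{k+1},v_{k+1}\rangle,\tag{5}$$

$$\mathcal E_{k+1}\le W_{k+1}-W_k+\big(4\sqrt{\Delta_k}+|\varepsilon_{k+1}|\big)\max\{|x_k|,|x_{k+1}|\}.\tag{6}$$

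*Proof.* Drop the index $k$, use primes for $k+1$, and write $\varepsilon=\varepsilon_{k+1}$. The function $\phi=\frac12|\cdot|^2-f$ is convex and $1$-smooth. For $\psi\in\{f,\phi\}$,

$$B_\psi(a,b):=\psi(a)-\psi(b)-\langle\nabla\psi(b),a-b\rangle\ge\tfrac12|\nabla\psi(a)-\nabla\psi(b)|^2.$$

Let $s=\nabla\phi(y)-\nabla\phi(x')$. By (2), $s-\varepsilon\in\nabla f(x')+\partial h(x')$. So for every $u$,

$$F(x')-F(u)\le\langle s-\varepsilon,x'-u\rangle-B_f(u,x').$$

Also $\langle s,x'-u\rangle=B_\phi(u,y)-B_\phi(u,x')-B_\phi(x',y)$. Since $B_f+B_\phi$ is half the squared distance,

$$F(x')+\tfrac12|x'-u|^2\le F(u)+\tfrac12|y-u|^2-B_f(u,y)-B_\phi(x',y)-\langle\varepsilon,x'-u\rangle.\tag{7}$$

Put $e=\nabla f(y)-\nabla f(x)$ and $\Delta=\frac12\big((1-\beta)^2|v|^2+|e|^2+|s|^2\big)$. Taking $u=x$ in (7) gives (5).

The vector $v-\nabla f(x)$ changes in one step by $-[(1-\beta)v+e+s]$. Therefore

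$$W'-W=|v'|^2-B_f(x,x')-\langle(1-\beta)v+e+s,x\rangle.$$

Now use $B_f(x,x')\le\frac12|v'|^2$ and $F(x')\le\langle s-\varepsilon,x'\rangle$. Since $(1-\beta)|v|+|e|+2|s|\le4\sqrt\Delta$, we obtain (6). ∎

*Proof of Theorem 1.* Assume $D=D_{\bar\sigma}<\infty$. With $G=C_0\bar\sigma$, replace $x$ by $x/G$, $\varepsilon$ by $\varepsilon/G$, and $F$ by $F(G\,\cdot)/G^2$. Then $\bar\sigma=1/C_0\le1$ and $|x|\le D+F(x)$ for all $x$. We must show that

$$\mathbb EF(x_k)\le C(|x_0|^2/k^2+D+1).$$

Put $V_k=\mathcal E_k+D+1$, so that $|x_k|\le V_k$.

*Step 1: the noise in a block.* Let $\bar v_{l+1}$ be the value of $v_{l+1}$ when $\varepsilon_{l+1}=0$. It is $\mathcal F_l$-measurable, and (5) gives $|\bar v_{l+1}|^2\le2\mathcal E_l$. The proximal map is nonexpansive, so

$$-\langle\varepsilon_{l+1},v_{l+1}\rangle\le|\varepsilon_{l+1}|^2-\langle\varepsilon_{l+1},\bar v_{l+1}\rangle.$$

Condition on $\mathcal F_j$. For a block $j\le l<j+N$, define

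$$Z=\sum_l|\varepsilon_{l+1}|^2+2\max_{i\le N}\Big|\sum_{l=j}^{j+i-1}\langle\varepsilon_{l+1},\bar v_{l+1}\rangle\Big|.$$

By (5), $\mathcal E_{l'}\le\mathcal E_l+Z$ for $j\le l\le l'\le j+N$, and $\sum_l\Delta_l\le\mathcal E_j+Z$. The norm $\|Z\|_3$ is finite because the iterates have sixth moments. Burkholder's inequality gives $\|Z\|_3\le N\bar\sigma^2+C\bar\sigma\sqrt{N(\mathcal E_j+\|Z\|_3)}$, and hence

$$\|Z\|_3\le C\big(N\bar\sigma^2+\bar\sigma\sqrt{N\mathcal E_j}\big).\tag{8}$$

This proves hypothesis (a) of Lemma 7 with $q=3$ and an absolute constant.

*Step 2: contraction over a block.* Let $V=V_j$, $\Lambda=384^2$ and $N=\lceil\Lambda V\rceil$. Let $\Omega$ be the event that $Z\le V/16$ and $\sum_l|\varepsilon_{l+1}|\le N/32$. On $\Omega$, all of $\mathcal E_l$, $|x_l|$ and $\sum_l\Delta_l$ are at most $2V$. Summing (6) and using Cauchy–Schwarz gives

$$N\min_l\mathcal E_{l+1}\le12V^{3/2}+12V^{3/2}\sqrt N+NV/16\le NV/8.$$

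Thus $\mathcal E_{j+N}\le V/4$ on $\Omega$, while $\mathcal E_{j+N}\le V+Z$ always. By (8) and Markov's inequality, a sufficiently large absolute constant $C_0$ ensures

$$\|\mathcal E_{j+N}\|_3\le V/4+V\,\mathbb P(\Omega^c)^{1/3}+\|Z\|_3\le V/3.$$

If $V\ge V_*:=6(D+1)$, it follows that $\|V_{j+N}\|_3\le V/2$. So hypothesis (b) holds with $\delta=1/(4\Lambda)$ and $\mathcal B_j=\emptyset$.

Integrate the bound of Lemma 7 over $t\ge V_*$. For $k\ge2k_0$ this gives

$$\mathbb EV_k\le CV_*+C\,\mathbb E\min\{V_{k_0},V_{k_0}^3/k^2\}\le C\big(D+1+\mathbb E\mathcal E_{k_0}^3/k^2\big).\tag{9}$$

*Step 3: the initial phase.* We need the classical estimate (1) in $L^3$. Put

$$t_k=\tfrac{k+1}2,\qquad z_k=x_{k-1}+t_kv_k,\qquad\Psi_k=t_k^2F(x_k)+\tfrac12|z_k|^2\quad(k\ge1),$$

with $z_0=x_0$ and $\Psi_0=\frac12|x_0|^2$. Taking $u=(1-1/t_{k+1})x_k$ in (7) gives

$$\Psi_{k+1}\le\Psi_k-t_{k+1}\langle\varepsilon_{k+1},z_{k+1}\rangle.$$

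Repeat Step 1 with $(\Psi,z,t_{l+1}\varepsilon_{l+1})$ in place of $(\mathcal E,v,\varepsilon_{l+1})$. This yields $\|\max_{j\le k}\Psi_j\|_3\le C(|x_0|^2+k^3)$. Since $x_{k-1}$ is a convex combination of $z_0,\dots,z_{k-1}$, we have $t_k^2\mathcal E_k\le5\max_{j\le k}\Psi_j$. Therefore

$$\|\mathcal E_k\|_3\le C(|x_0|^2/k^2+k).$$

Choose $k_0=\lfloor|x_0|^{2/3}\rfloor+1$. For $k\le2k_0$, the last display proves the theorem. It also gives $\mathbb E\mathcal E_{k_0}^3\le C(|x_0|^2+1)$, so (9) proves the theorem for $k>2k_0$. ∎

*Proof of Corollary 2.* For (a), fix any small $\bar\sigma$ and choose $k_0$ beyond which it bounds the noise. In the original units, (9) gives

$$\limsup_k\mathbb EF(x_k)-F_*\le C(\bar\sigma D_{\bar\sigma}+\alpha\bar\sigma^2).$$

A closed convex function with a bounded nonempty set of minimizers grows at least linearly. Hence $D_{\bar\sigma}$ stays bounded as $\bar\sigma\to0$, and (a) follows.

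For (b), Steps 1 and 2 and Lemma 7 give $\sup_k\mathbb P(|x_k|\ge t)=O(t^{-2})$. Apply Lemma 8. Convergence in total variation and uniform integrability of $|\xi_k|^p$ imply convergence in $\mathcal W_p$. ∎

## C Proofs of Results in Section 5

Constants may now depend on $f$, $d$, $x_0$ and the noise.

### C.1 An energy identity

Put $g_k=\nabla f(y_k)$, $a_k=g_k+\varepsilon_{k+1}$, $w_k=\beta_kv_k$ and $\gamma_k=1-\beta_k$. The recursion is

$$v_{k+1}=w_k-a_k,\qquad w_{k+1}=w_k-a_k-\gamma_{k+1}v_{k+1},\qquad y_{k+1}=y_k+w_{k+1}-a_k.\tag{10}$$

Let $H_k=1+f(y_k)+\frac12|w_k|^2$. Smoothness gives $f(x_k)\le2H_k$. Since $f$ grows at least linearly, $|y_k|+|\xi_k|\le CH_k$ for $k\ge2$.

For $\theta\in[0,1]$, put $H_k^\theta=H_k-\theta\langle g_k,w_k\rangle$. Substituting (10) and expanding gives

$$H_{k+1}^\theta-H_k^\theta=\tfrac12|\varepsilon_{k+1}|^2-(\tfrac32-\theta)|g_k|^2+R_k^\theta-\Phi_k^\theta-\langle w_k+(1-\theta)g_k,\varepsilon_{k+1}\rangle,\tag{11}$$

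where

$$R_k^\theta=f(y_{k+1})-f(y_k)-\langle(1-\theta)g_k+\theta g_{k+1},y_{k+1}-y_k\rangle-\theta\langle g_{k+1}-g_k,a_k\rangle,$$

$$\Phi_k^\theta=\tfrac12(1-\beta_{k+1}^2)|v_{k+1}|^2+(1-\theta)\gamma_{k+1}\langle g_k,v_{k+1}\rangle.$$

We use $\theta=1$ for Theorem 3(a), $\theta=0$ for Theorem 3(b), and $\theta=\frac12$ for the sharp results.

Convexity gives $R_k^0\ge0$. The lower bound on $B_f$ gives

$$R_k^1\le\tfrac12|g_k|^2-\tfrac12|g_{k+1}|^2-\langle g_{k+1}-g_k,\varepsilon_{k+1}\rangle.$$

Define

$$U_k=H_k^1+\tfrac12|g_k|^2=1+f(y_k)+\tfrac12|w_k-g_k|^2,$$

which lies between $H_k/3$ and $3H_k$. Let $\bar g_{k+1}$ be the value of $g_{k+1}$ when $\varepsilon_{k+1}=0$. Then $|g_{k+1}-\bar g_{k+1}|\le2L|\varepsilon_{k+1}|$. With $u_k=w_k-g_k+\bar g_{k+1}$, identity (11) yields

$$U_{k+1}-U_k\le\tfrac{1+4L}2|\varepsilon_{k+1}|^2-\tfrac12|g_k|^2-\langle u_k,\varepsilon_{k+1}\rangle-\tfrac12\gamma_{k+1}|v_{k+1}|^2.\tag{12}$$

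Applying (12) with zero noise shows $|\bar g_{k+1}|^2\le2U_k$, so $|u_k|^2\le8U_k$. The argument for (8), applied to (12) in $L^m$, gives for every $m$

$$\mathbb E_k\max_{0\le i\le N}H_{k+i}^m\le C_m(H_k+N)^m.\tag{13}$$

Formulas (10)–(13) also hold when $\beta_k\equiv1$.

Let $\mathcal B_j=\{H_j>j^{10/9}\}$. By (13), $\mathbb E[H_j;\mathcal B_j]$ decays faster than every power of $j$. Suppose that a process $V_k\ge1$ comparable to $H_k$ satisfies hypothesis (b) of Lemma 7 with these events. Then

$$\sup_k\mathbb P(H_k\ge t)=O(t^{1-q}).\tag{14}$$

Indeed, take $k_0=\lceil t^{1/q}\rceil$. For $k\le k_0$, (13) gives $\mathbb EV_k^q\le Ct$, and Markov's inequality suffices. For $k>k_0$, apply Lemma 7.

To compute drifts we use the following bound, valid for $q>0$ and $z\ge-1$:

$$\big|(1+z)^q-1-qz-\tfrac12q(q-1)z^2\big|\le C_q(|z|^3+|z|^{q+3}).\tag{15}$$

Finally, $\partial f^*$ is bounded on compact subsets of the interior of $\mathcal G$, and $y\in\partial f^*(\nabla f(y))$. Hence

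$$\mathbb B(c,r)\subset\operatorname{int}\mathcal G\quad\Longrightarrow\quad|\nabla f(y)-c|>r\ \text{ outside a bounded set}.\tag{16}$$

### C.2 Proofs of Results in Section 5.1

*Proof of Theorem 3(a).* Choose $q>p+1$ and $\mathbb B(c,r)\subset\operatorname{int}\mathcal G$ such that

$$(1+4L+8(q-1))\sigma^2<r^2-|c|^2.$$

Let $V_k=U_k-\langle c,w_k\rangle+A$, with the constant $A$ large enough that $V_k\ge1+U_k/2$. Fix $N$, and let sums run over $k\le j<k+N$. By (10) and (12), $V_{k+N}\le V_k+Y$, where

$$Y=\sum_j\Big[\tfrac{1+4L}2|\varepsilon_{j+1}|^2+\tfrac{1+\gamma_{j+1}}2|c|^2-\langle u_j-c,\varepsilon_{j+1}\rangle\Big]-\tfrac12\min\Big\{\sum_j|g_j-c|^2,\ (N-1)r^2\Big\}.$$

Let $V_k\to\infty$ outside $\mathcal B_k$, which forces $k\to\infty$. We claim that the minimum equals $(N-1)r^2$ with conditional probability tending to one.

Suppose it is smaller, and that the noise in the block is bounded by a given constant. Then all $a_j$ are bounded. By (16), two points $y_i,y_j$ with $i<j$ lie in a fixed bounded set. By (10), $y_j-y_i=\kappa w_k+O(1)$ with $\kappa\ge4^{-N}$. This bounds $w_k$, then $y_k$, and so $V_k$. The claim follows.

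Consequently

$$\mathbb E_kY\le\tfrac N2\big[(1+4L)\sigma^2+|c|^2-r^2+r^2/N+o(1)\big].$$

Since $|u_j|^2\le8U_j$ and $\mathbb E_kU_j\le U_k+CN$, we have $\mathbb E_kY^2\le(8+o(1))N\sigma^2V_k$. By (13), $\mathbb E_k|Y|^m=O(V_k^{m/2})$. Now (15) gives

$$\mathbb E_kV_{k+N}^q-V_k^q\le\tfrac q2NV_k^{q-1}\big[(1+4L+8(q-1))\sigma^2+|c|^2-r^2+r^2/N+o(1)\big].$$

The bracket is negative when $N$, and then $V_k$, are large. So (14) holds. It gives the moment bound, and Lemma 8 gives the convergence.

To prove (4), run the chain $\mathcal P$ from a fixed state. Summing (12) gives

$$\frac1K\sum_{k<K}\mathbb E|g_k|^2\le(1+4L)\sigma^2+\frac{2U_0}K.$$

Convergence to $\pi$ proves the upper bound. Next, $H_K/K$ tends to zero in probability and is bounded in $L^2$, so $\mathbb EH_K=o(K)$. Identity (11) with $\theta=0$ then gives

$$\liminf_K\frac1K\sum_{k<K}\mathbb E|g_k|^2\ge\frac{\sigma^2}3.$$

Integrate over an initial state with law $\pi$ and apply Fatou's lemma. ∎

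From now on $f$ is Lipschitz. Let $f_\infty(y)=\lim_{t\to\infty}f(ty)/t$. Convexity gives $f(y)\le\langle\nabla f(y),y\rangle\le f_\infty(y)$. By Dini's theorem on the unit sphere,

$$\langle\nabla f(y),y\rangle=f(y)+o(|y|)\qquad(|y|\to\infty).\tag{17}$$

We combine this with the following consequence of (10):

$$\langle y_{k+1},w_{k+1}\rangle-\langle y_k,w_k\rangle=|w_{k+1}|^2-\langle a_k,y_k+w_{k+1}\rangle-\gamma_{k+1}\langle y_k,v_{k+1}\rangle.\tag{18}$$

**Lemma 10.** Let $\iota_k=\mathbb E\big[\frac12|\varepsilon_{k+1}|^2-(\frac32-\theta)|g_k|^2+R_k^\theta\big]$. Then

$$\mathbb EH_K=\frac1{K^2}\sum_{k<K}k^2\iota_k+o(K),\qquad A_K=\frac4{3K^2}\sum_{k\le K}\mathbb EH_k+o(1).$$

Moreover, $\sum_{k<K}k^2\,\mathbb E|g_k|^2\le(\Gamma_++o(1))K^3/3$. If the expected number of visits of $(y_k)_{k<K}$ to each bounded set is $o(K)$, the same sum is at least $(\Gamma_--o(1))K^3/3$.

*Proof.* By (13), in every $L^m$ we have $y_k=O(k)$ and $v_k,w_k=O(\sqrt k)$. Summing (18) and using (17) gives

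$$\sum_{k<K}\mathbb E\big[|w_k|^2-f(y_k)\big]=o(K^2).$$

Since $|f(x_k)-f(y_k)|\le C|w_k|$, this proves the formula for $A_K$. By partial summation it also gives $\sum_{k<K}k\,\mathbb E[3|w_k|^2-2H_k]=o(K^3)$.

We have $\mathbb E\Phi_k^\theta=\frac3k\mathbb E|w_k|^2+O(k^{-1/2})$ and $\mathbb EH_k^\theta=\mathbb EH_k+O(\sqrt k)$. Multiply (11) by $k^2$ and sum:

$$\sum_{k<K}k^2\iota_k=K^2\,\mathbb EH_K+\sum_{k<K}k\,\mathbb E[3|w_k|^2-2H_k]+O(K^{5/2}).$$

This proves the formula for $\mathbb EH_K$.

Finally, (10) gives $\sum_{k<K}\mathbb Eg_k=O(\sqrt K)$, so $\sum_{k<K}k^2\mathbb Eg_k=o(K^3)$. The last two claims follow from (16) and

$$|g|^2=|g-c|^2-|c|^2+2\langle c,g\rangle.\qquad∎\tag{19}$$

*Proof of Theorem 3(b).* Apply Lemma 10 with $\theta=0$. Since $R_k^0\ge0$, we get $\mathbb EH_K\ge\frac K6(\underline\sigma^2-3\Gamma_+)-o(K)$, and the bound on $A_K$ follows. By (13), $f(x_k)/k$ is bounded in $L^2$. Tightness would therefore imply $A_K\to0$. ∎

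*Proof of Corollary 4.* In the original units, $L=1/4$, $|\nabla f|\le1$, and $f(x)\ge\eta\,\mathbb E|\langle a,x\rangle|=\eta\sqrt{2/\pi}\,|x|$. Hence $\Gamma_-\ge2\eta^2/\pi$ and $\Gamma_+\le1$. The second moment of a single-sample gradient lies between $\eta d/2$ and $d$. So the noise variance lies between $(\eta d/2-1)/m$ and $d/m$. All higher moments are bounded. Apply Theorem 3, with $p=1$ in part (a). ∎

### C.3 The dynamics at high energy

Assume now that $f$ is regular and Assumption B holds. Boundedness of the gradient and decay of the Hessian give, for every $\rho>0$,

$$|\nabla f(x)-\nabla f(x')|\le\frac{C\rho}{\rho+|x|}\qquad\text{if }|x-x'|\le\rho.\tag{20}$$

Write $R_j=R_j^{1/2}$. Its main part is the error of the trapezoid rule over one step.

**Lemma 11.** Let $N=\lceil\sqrt{H_k}\log H_k\rceil$ and $Y=H_{k+N}-H_k$, and let sums run over $k\le j<k+N$. Conditionally on $\mathcal F_k$, the following hold as $H_k\to\infty$, uniformly outside $\mathcal B_k$.

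(i) Except with probability smaller than every power of $1/H_k$, we have $H_k/2\le H_j\le2H_k$ for $k\le j\le k+N$, and for every $\rho>0$ at most $CN(\sqrt{H_k}+\rho)/H_k$ of these indices have $|y_j|\le\rho$.

(ii) $\mathbb E_k\sum R_j=o(N)$ and $\mathbb E_k\sum|R_j|\le H_k^{1/2+o(1)}$.

(iii) For every $m$, $\|Y\|_m=O(\sqrt{NH_k})$, and

$$\mathbb E_kY=N\big(\tfrac12\sigma^2-\bar\Gamma-\bar\Phi+o(1)\big),\qquad\mathbb E_kY^2=NH_k(\omega+o(1)).$$

Here $\bar\Gamma\in[\Gamma_-,\Gamma_+]$, $0\le\bar\Phi\le CH_k/k$ and $0\le\omega\le\sigma^2$ may depend on the state. For isotropic noise, $\omega=2\sigma^2/(3d)$.

For the chain $\mathcal P$, these statements hold from all states, with $\bar\Phi=0$.

*Proof.* Put $n=\sqrt{H_k}$, and relabel the block so that it starts at $0$. Outside $\mathcal B_k$, all friction coefficients in the block satisfy $\gamma_j\le3n^{-9/5}$.

An event holds *with overwhelming probability* if it fails with probability $O(n^{-A})$ for every $A$. Write $X\prec X'$ if, for every $\epsilon>0$, $|X|\le n^\epsilon X'$ with overwhelming probability. Such bounds hold simultaneously for all indices in the block. All variables below have polynomially bounded moments, so $X\prec X'$ implies $\mathbb E|X|\le n^\epsilon\,\mathbb EX'+O(n^{-A})$. For deterministic weights, $\sum c_i\varepsilon_i\prec(\sum c_i^2)^{1/2}$.

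*Step 1: proof of (i).* Let $M_j=-\sum_{i<j}\langle w_i,\varepsilon_{i+1}\rangle$. Bound $H_j-H_0$ from above by (12), and from below by (11) with $\theta=0$. The gradients are bounded, $|U_j-H_j|\le C\sqrt{H_j}$, and $\|\Phi_j^0\|_m=O(n^{1/5})$. Hence, for $j\le N$,

$$\|H_j-H_0-M_j\|_m=O(Nn^{1/5}),\qquad\|M_j\|_m=O(n\sqrt N).\tag{21}$$

So $H_j-n^2\prec n^{3/2}$. In particular, $|w_j|\le2n$ and $|y_j|\le Cn^2$ with overwhelming probability.

Let $G=\sup|\nabla f|$ and $\eta=1/(4G)$. The following holds with overwhelming probability. Whenever $|y_j|\le\eta n^2$, we have $|w_j|\ge n$. During the next $\eta n$ steps, $w$ changes by at most $n/4+o(n)$. Each of these steps therefore moves $y$ by at least $n/2$ in the direction of $w_j$.

Thus, for $\rho\le\eta n^2$, an interval of $\lfloor\eta n\rfloor$ times contains at most $1+4\rho/n$ visits to $\mathbb B(0,\rho)$. This proves (i), which is trivial for larger $\rho$. Summing over dyadic values of $\rho$ gives

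$$\sum_{j\le N}\frac1{n+|y_j|}\prec\frac1n.\tag{22}$$

*Step 2: reduction to the trapezoid error.* By (20) and (22), $\sum|g_{j+1}-g_j|\prec1$. Define

$$T(y,y')=f(y')-f(y)-\tfrac12\langle\nabla f(y)+\nabla f(y'),y'-y\rangle,\qquad T_j=T(y_j,y_{j+1}).$$

Then $\sum|R_j-T_j|\prec1$. Convexity gives

$$|T_j|\le\tfrac12\langle g_{j+1}-g_j,y_{j+1}-y_j\rangle.$$

So $\sum|R_j|\prec n$, which is the second claim of (ii).

Put $b=\lceil n^{3/4}\rceil$, $s=n^{9/8}$ and $\ell=n^{7/8}$. For $j<b$ we have $y_{j+1}-y_j-w_0\prec b$. The last bound on $|T_j|$ then telescopes, up to an error $\prec b$, and gives $\mathbb E\sum_{j<b}|T_j|=O(n)=o(N)$. It remains to treat $j\ge b$.

*Step 3: the effect of the last $b$ noise terms.* Fix $j$ with $b\le j\le N$. Let $(\bar y_i)$ be the trajectory started from $(y_{j-b},w_{j-b})$ with no noise and $\beta\equiv1$. By (10), for $j-b\le l\le j$,

$$y_l-\bar y_l=-\sum_{i=j-b}^{l-1}\Big[(l-i+1)\varepsilon_{i+1}+(l-i+1)\big(g_i-\nabla f(\bar y_i)\big)+(l-i)\gamma_{i+1}v_{i+1}\Big].$$

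Let $\delta=\max\{s,\max_l|y_l-\bar y_l|\}$. The noise sum is $\prec s$. By (20) and (22), the gradient sum is $\prec b\delta/n$. The friction sum is $\prec b^2n^{-4/5}$. Since $b/n=O(n^{-1/4})$, it follows that $\delta\prec s$.

Let $z_j=\bar y_j$ and

$$S_j=-\sum_{i=j-b}^{j-1}(j-i+1)\varepsilon_{i+1},\qquad\hat y_j=z_j+S_j.$$

Then $z_j$ is $\mathcal F_{j-b}$-measurable, and $S_j$ is independent of $\mathcal F_{j-b}$. The bounds above give

$$y_j-\hat y_j\prec\ell,\qquad y_{j+1}-(\hat y_j+w_{j-b})\prec\ell,\qquad\sum_{j=b}^N\frac1{s+|z_j|}\prec\frac1n.\tag{23}$$

The last estimate follows from $y_j-z_j\prec s$ and (22).

*Step 4: smoothing by the noise.* The variables $\zeta_i=-\nabla\log\varrho(\varepsilon_i)$ are centered and have finite variance. For $S=\sum c_i\varepsilon_i$, put $\Xi=\sum c_i\zeta_i/\sum c_i^2$. Integration by parts gives

$$\mathbb E\nabla\psi(z+S)=\mathbb E[\psi(z+S)\,\Xi]$$

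for bounded Lipschitz $\psi$. For $S=S_j$ we have $\|\Xi\|_2\le C/s$. We draw two conclusions.

First, taking $\psi$ to be a ramp function shows that a coordinate of $S_j$ has density at most $C/s$. Hence, uniformly in $z$,

$$\mathbb E\frac\ell{\ell+|z+S_j|}\le n^{o(1)}\frac\ell{s+|z|}.\tag{24}$$

For $|z|\le sn^\epsilon$ this follows by integrating the density bound. For larger $|z|$ it follows from $\mathbb P(|S_j|>|z|/2)\le C_m(s/|z|)^m$.

Second, split $S_j$ into its even and odd terms, and integrate by parts once in each half. For $\tilde f(z)=\mathbb Ef(z+S_j)$, Cauchy–Schwarz and (20) give

$$|\nabla^3\tilde f(z)|\le\frac C{s^2}\,\|\nabla f(z+S_j)-\nabla f(z)\|_2\le\frac C{s(s+|z|)}.$$

The mean of $T(z+S_j,z+S_j+w)$ is the trapezoid error of $\tilde f$ between $z$ and $z+w$. For $|w|\le2n$, therefore,

$$|\mathbb E\,T(z+S_j,z+S_j+w)|\le\frac{Cn^3}{s(s+|z|)}.\tag{25}$$

*Step 5: proof of (ii).* Put $\hat T_j=T(\hat y_j,\hat y_j+w_{j-b})$ and $\chi_j=\ell/(\ell+|y_j|)$. Condition on $\mathcal F_{j-b}$ and use (23)–(25). Since $\chi_j\prec\ell/(\ell+|\hat y_j|)$, we obtain

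$$\sum_{j\ge b}|\mathbb E\hat T_j|\le n^{7/8+o(1)},\qquad\sum_{j=b}^N\mathbb E\chi_j\le n^{-1/8+o(1)}.$$

To compare $T_j$ with $\hat T_j$, subtract $\langle g_j,\cdot\rangle$ from $f$, which does not change $T$. By (20), the new gradient is $\prec n/(n+|y_j|)$ on the convex hull of the four points involved. By (23), corresponding endpoints differ by $\prec\ell$, so their gradients differ by $\prec\chi_j$ and $\prec\chi_{j+1}$. Hence

$$T_j-\hat T_j\prec\frac{\ell n}{n+|y_j|}+n(\chi_j+\chi_{j+1})\le2n(\chi_j+\chi_{j+1}).$$

Thus $|\mathbb E\sum_{j\ge b}T_j|\le n^{7/8+o(1)}=o(N)$.

*Step 6: proof of (iii).* Sum (11) with $\theta=\frac12$, and use (ii) and $\|H_j^{1/2}-H_j\|_1=O(n)=o(N)$, where the superscript is the value of $\theta$. This gives

$$\mathbb EY=\tfrac12N\sigma^2-\mathbb E\sum|g_j|^2-\mathbb E\sum\tfrac12(1-\beta_{j+1}^2)|v_{j+1}|^2+o(N).$$

The last sum defines $N\bar\Phi$. By (10), $\mathbb E\sum g_j=O(n)$. By (i), bounded sets receive $o(N)$ visits in expectation. So (16) and (19) place $N^{-1}\mathbb E\sum|g_j|^2$ within $o(1)$ of $[\Gamma_-,\Gamma_+]$.

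The moment bounds follow from (21). If $\Sigma$ is the noise covariance, (21) also gives

$$\mathbb EY^2=\mathbb E\sum\langle w_j,\Sigma w_j\rangle+o(Nn^2).$$

Sum (18) over the block. The boundary terms are $O(n^3)=o(Nn^2)$ in expectation, so (17) gives $\mathbb E\sum|w_j|^2=\mathbb E\sum f(y_j)+o(Nn^2)$. Since $\mathbb EH_j=(1+o(1))n^2$, both sums equal $(\frac23+o(1))Nn^2$. This proves the claims about $\omega$. ∎

Lemma 11(iii) and (15) give, for every $q>0$,

$$\mathbb E_kH_{k+N}^q-H_k^q=\tfrac q2NH_k^{q-1}\big[\sigma^2-2\bar\Gamma+(q-1)\omega-2\bar\Phi+o(1)\big].\tag{26}$$

### C.4 Proofs of Results in Section 5.2

*Proof of Theorem 5(a).* For $q>1$ close enough to $1$, the bracket in (26) is bounded above by a negative constant at high energy. So (14) holds, and Lemma 8 applies. ∎

For the remaining proofs, fix a large $H_*$ and divide time into blocks. A block starting at $\tau$ is:

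- *low* if $H_\tau<H_*$, and then it has length one;
- *long* if $H_*\le H_\tau\le\tau^{10/9}$, and then it has the length $N$ of Lemma 11;
- *exceptional* otherwise, and then it has length one.

For the chain $\mathcal P$, every block with $H_\tau\ge H_*$ is long.

Let $\varphi$ be nondecreasing with $\varphi(2H_*)>\varphi(H_*)$, and put $\bar\varphi(H)=\varphi(\max\{H,H_*\})$. Over a low block, $\bar\varphi(H)$ cannot decrease. Its mean increases by at least a constant $c_1>0$, because the noise has a positive density and so reaches $H\ge2H_*$ in one step with probability bounded below. Over any other block, the increment of $\bar\varphi(H)$ is at least that of $\varphi(H)$.

*Proof of Theorem 5(b).* Take $\varphi(H)=H^q$, with $q<1$ so close to $1$ that $q\sigma^2>2\Gamma_+$. By (26), for large $H_*$ the mean increment over a long block is at least $-CNH_\tau^q/\tau$.

Consider the blocks that start before time $K$. They end before $2K$. By (13), the expected sum of the losses on long blocks is at most

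$$C\sum_{j\le2K}\frac1j\,\mathbb E\max_{i\le j}H_i^q=O(K^q).$$

The expected loss on exceptional blocks is at most $\sum_j\mathbb E[H_j;\mathcal B_j]=O(1)$. The final value of $\bar\varphi(H)$ has mean $O(K^q)$. Therefore the expected number of low blocks is $O(K^q)=o(K)$.

We claim that $\sum_{j<K}\mathbb ER_j=o(K)$. Given $\epsilon>0$, Lemma 11(ii) lets us choose $H_*$ so that complete long blocks contribute at most $\epsilon K$ in absolute value. Since $\mathbb E_j|R_j|\le C\sqrt{H_j}$, low and exceptional blocks contribute $o(K)$. The last block starts at a stopping time. By the second bound in Lemma 11(ii), its part beyond $K$ contributes at most $K^{5/9+o(1)}$. This proves the claim.

In the same way, Lemma 11(i) shows that each bounded set receives $o(K)$ visits in expectation. Partial summation gives $\sum_{j<K}j^2\mathbb ER_j=o(K^3)$. Lemma 10 with $\theta=\frac12$ now yields

$$\tfrac K6(\sigma^2-2\Gamma_+)-o(K)\le\mathbb EH_K\le\tfrac K6(\sigma^2-2\Gamma_-)+o(K),$$

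and with it the bounds on $A_K$. Failure of tightness follows as in Theorem 3(b). ∎

*Proof of Theorem 6.* Here $\omega=2\sigma^2/(3d)$. If $0<q-1<p_-$, the bracket in (26) is negative at high energy. So (14) gives the upper tail bound, and convergence in $\mathcal W_p$ for $1\le p<p_-$.

For the lower bound, let $q-1>p_+$ and run $\mathcal P$ in stationarity. The bracket in (26) is now bounded below by a positive constant at high energy.

Choose $H_*$ so large that $\pi(H<H_*/2)\ge3/4$. By Lemma 11(i), we may also assume that a long block contains on average at most $1/4$ visits to $\{H<H_*/2\}$. At most $K$ blocks start before $K$, so the expected number of low blocks among them is at least $K/2$.

Let $\psi$ be nondecreasing, smooth on $(0,\infty)$, equal to $u^q$ on $[0,1]$, and constant on $[2,\infty)$. For $t\ge2H_*$, take $\varphi(H)=t^q\psi(H/t)$. The constant $c_1$ does not depend on $t$. The mean increment of $\varphi(H)$ over a long block is:

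- nonnegative if $H_\tau<t/2$, by (26), since (13) and Lemma 11(i) make the contribution of $\{H_{\tau+N}>2H_\tau\}$ negligible;
- at least $-CNt^{q-1}$ if $t/2\le H_\tau\le4t$, by Lemma 11(iii), since $|\varphi'|\le Ct^{q-1}$ and $\varphi''\ge-Ct^{q-2}$;
- at least $-C/t$ if $H_\tau>4t$, by Lemma 11(i).

By Lemma 11(i), there is $c_2>0$ such that a block of the second kind contains on average at least $N/4$ times with $|y_j|\ge c_2t$. The length of such a block is at most $Ct$. Sum the increments over the blocks starting before $K$. Stationarity gives

$$\frac{c_1K}2\le Ct^q+Ct^{q-1}(K+Ct)\,\pi(|y|\ge c_2t)+\frac{CK}t.$$

Divide by $K$ and let $K\to\infty$. For large $t$ we obtain $\pi(|y|\ge c_2t)\ge t^{1-q}/C$.

Under $\pi$, $y=2x-x'$, where $x$ and $x'$ have the same law. Hence $\pi(|x|\ge t)\ge t^{1-q}/C$ for large $t$. Since $q-1>p_+$ was arbitrary, the lower tail bound follows. It shows that $\pi$ has no moment of order $p>p_+$. Every $\nu_k$ has all moments, so $\mathcal W_p(\nu_k,\pi)=\infty$ for such $p$. ∎
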